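# Constant-Factor Optimal Open-Loop Energy Allocation for Millimeter-Wave Beam Tracking in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to choose the beams of one training period, given a prior on the angles and no feedback within the period, so as to minimize the tracking error probability. For a single path with an unknown Rayleigh gain on a finite angular grid, we prove that the error of the best estimator lies between $\Psi/2$ and $9\Psi$, where $\Psi$ is an explicit convex function of the training covariance. This holds for every prior, every signal-to-noise ratio (SNR) and arbitrarily overlapping beams. A convex program therefore divides the energy over any codebook with an error at most 18 times the optimum, whereas union-bound criteria can lose a polynomial factor. For uniform linear arrays, we further prove that an energy allocation over discrete Fourier transform (DFT) beam pairs comes within an absolute, though large, constant of every open-loop training of equal energy. Equal-power DFT pilots attain such a guarantee when the SNR per pilot is bounded. Randomly signed sums of DFT beams attain it at every SNR once the number of pilots exceeds the smaller array size by a logarithmic factor. Finally, we extend the near-optimality and approximate convexity of DFT energy allocations to $L$ off-grid paths, with no separation condition and with constants depending only on $L$.

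## I. Introduction

A millimeter-wave link has to re-estimate its angle of arrival (AoA) and angle of departure (AoD) as the terminals move. Past estimates supply a prior on the new angles. The designer must then decide which transmit-receive beam pairs to use, and how much energy to give each of them.

Zhang *et al.* [1] posed this as a beam allocation problem, in which codebook beam pairs may be repeated to maximize the one-step probability of successful tracking. For orthogonal beams and a power-based estimator, they reduce an approximation of this probability to concave integer programs. For overlapping beams, they optimize a union bound by exhaustive or heuristic search. They allocate pilots to multiple paths separately and leave off-grid angles open. It remains unclear how far these designs are from the optimum, and whether repeating codebook beams is a good architecture at all.

Other approaches use a partially observable Markov decision process [2], learned priors with repeated DFT beams [3], the Cramér–Rao bound [4], or the asymptotics of a Bhattacharyya bound for Gaussian mixtures [5]. If the path gain is known, mutual information is concave in the training covariance [6]. However, Fano's inequality loses a logarithm of the number of directions, and the concavity result does not cover a gain that is a nuisance parameter. To our knowledge, no earlier efficient design guarantees an error probability within a constant of the optimum for arbitrary priors and overlapping beams.

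The obstacle is the lack of an accurate and tractable objective. Exact characterizations of Bayesian testing [7], based on the meta-converse [8], require an optimal auxiliary distribution. Sums of pairwise errors are tractable and apply very generally [9], but they are loose in slow fading. For $X$ equiprobable orthogonal directions at high SNR, the union bound is too large by a factor of order $X/\ln X$. Malkamäki and Leib [10] mitigate this by truncating the bound before averaging over the fading. We combine a related truncation with a matching converse. The converse sums lower bounds over disjoint decision regions, as Chung *et al.* [11] do for lattices in Gaussian noise.

Our contributions are as follows.

1) For one on-grid Rayleigh path, we determine the minimum error probability of every training within a factor of 18 by a convex formula (Theorem 1). This solves the energy allocation problem for any codebook within that factor.

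2) For uniform linear arrays, we show that every training is dominated on sparse channels by a DFT allocation of comparable energy (Theorem 2). For one on-grid Rayleigh path, this yields an efficient design within a constant of the best open-loop training over all beamformers. Theorem 3 gives three regimes in which it can be realized by equal-power pilots.

3) For $L$ paths with continuous, arbitrarily dependent angles, we show that DFT energy allocations remain near-optimal and are governed by one convex function (Theorem 4). With Rayleigh gains, the loss is a factor depending only on $L$. Other gain distributions also cost such a factor in energy.

Section II gives the model, and Sections III–V present these results. Section VI compares our criterion with union bounds, and Section VII concludes. The main proofs are in the appendices.

**Notations**: For $\mathbf J\succeq0$, we write $\|\mathbf h\|_{\mathbf J}^2=\mathbf h^{\rm H}\mathbf J\mathbf h$. The Kronecker product is $\otimes$, the imaginary unit is $j$, and $\Phi$ is the standard normal distribution function. The symbols $C_q$ and $C_L$ denote constants that depend only on their subscripts and may change from line to line.

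## II. System Model

### A. Channel and Training

The transmitter and receiver have uniform linear arrays of $N_{\rm T}$ and $N_{\rm R}$ antennas. For an array of size $N$ and $z\in\mathbb C$, let
$$\mathbf a(z)=N^{-1/2}[1,z,\dots,z^{N-1}]^{\rm T}.$$
A path with normalized AoD $\vartheta$ and AoA $\theta$ has the unit-norm *signature* $\mathbf a(e^{-j\vartheta})\otimes\mathbf a(e^{j\theta})$, whose factors have lengths $N_{\rm T}$ and $N_{\rm R}$. The vectorized channel $\mathbf h$ is a linear combination of signatures. We call it *$q$-sparse* if it combines at most $q$ of them, at arbitrary angles.

Pilot $m$ uses unit-norm transmit and receive beams $\mathbf f_m$ and $\mathbf w_m$. With $\mathbf b_m=\mathbf f_m^*\otimes\mathbf w_m$, the normalized observation is
$$y_m=\sqrt r\,\mathbf b_m^{\rm H}\mathbf h+n_m,\qquad m=1,\dots,M.$$
The $n_m$ are independent $\mathcal{CN}(0,1)$ variables, and $r$ is the SNR per pilot including the array gain. All beams are fixed before the period starts.

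By polar decomposition, these observations are statistically equivalent to
$$\mathbf y=\mathbf J^{1/2}\mathbf h+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,\mathbf I),\qquad \mathbf J=r\sum_m\mathbf b_m\mathbf b_m^{\rm H}.\tag{1}$$
We call any $\mathbf J\succeq0$ a *training* and call $\operatorname{tr}\mathbf J$ its *energy*.

### B. Tracking Error and Beam Allocation

The receiver estimates a label $x\in\{1,\dots,X\}$, where $X\ge2$, with prior probabilities $\pi_i>0$. Except in Section V, we use the model of [1]:
$$\mathbf h=\alpha\mathbf g_x,\qquad\alpha\sim\mathcal{CN}(0,1).\tag{2}$$
Here $\mathbf g_1,\dots,\mathbf g_X$ are the signatures of an arbitrarily fine grid, and the unknown gain $\alpha$ is independent of $x$. Let $P_{\rm e}(\mathbf J)$ be the error probability of the maximum a posteriori estimator.

For a codebook of beam pairs $\mathbf b_1,\dots,\mathbf b_K$, an *allocation* is a real vector $\boldsymbol\lambda\ge0$, with training
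$$\mathbf J(\boldsymbol\lambda)=r\sum_{b=1}^K\lambda_b\mathbf b_b\mathbf b_b^{\rm H}.$$
Integer entries are repetition counts.

Let $\Omega_N$ be the set of $N$th roots of unity. The *DFT beam pairs* are $\mathbf a(\omega)\otimes\mathbf a(\omega')$ with $\omega\in\Omega_{N_{\rm T}}$ and $\omega'\in\Omega_{N_{\rm R}}$. They form an orthonormal basis, in which we denote the coordinates of $\mathbf h$ by $\hat h(\omega,\omega')$. A *DFT allocation* is a training that is diagonal in this basis. Shifting the DFT grid, as in [1], is a unitary change of coordinates and affects nothing below.

## III. Single Path: Arbitrary Codebooks

This section does not use the array geometry. The $\mathbf g_i$ may be any unit vectors.

### A. A Two-Sided Formula for the Error

For $i\ne k$, define
$$D_{ik}(\mathbf J)=\min_{\beta\in\mathbb C}\Big\{1+|\beta|^2+\|\mathbf g_i-\beta\mathbf g_k\|_{\mathbf J}^2\Big\}=1+\|\mathbf g_i\|_{\mathbf J}^2-\frac{|\mathbf g_k^{\rm H}\mathbf J\mathbf g_i|^2}{1+\|\mathbf g_k\|_{\mathbf J}^2}.\tag{3}$$
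This measures the part of direction $i$ that direction $k$ cannot explain with a plausible gain. It is not symmetric in $i$ and $k$.

Let $t_i=t_i(\mathbf J)>0$ be the solution of
$$\pi_i\,t_i=\sum_{k\ne i}\pi_k\,\frac{e^{-t_iD_{ik}}}{D_{ki}}.\tag{4}$$
It exists and is unique, since the left side increases from zero and the right side is positive and decreasing. Set
$$\Psi(\mathbf J)=\sum_{i=1}^X\pi_i\,\frac{t_i}{1+t_i}.\tag{5}$$

**Theorem 1.** *In model (2), for every prior and every training,*
$$\tfrac12\Psi(\mathbf J)\le P_{\rm e}(\mathbf J)\le9\Psi(\mathbf J).$$

*Proof:* See Appendix A. ∎

One can read $t_i$ as the fading level below which direction $i$ should be given up. Equation (4) balances the probability lost in this way against the false alarms raised in favor of $i$. The constant $1/2$ cannot be improved: take $\mathbf J=\mathbf 0$ and the prior $(1-\delta,\delta)$ with $\delta\to0$.

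**Lemma 1.** *Each $1/t_i$ is concave in $\mathbf J$, and $\Psi$ is convex. Moreover, if $\kappa\ge1$ and $D_{ik}(\mathbf J)\le\kappa D_{ik}(\mathbf J')$ for all $i\ne k$, then $\Psi(\mathbf J')\le\kappa\Psi(\mathbf J)$.*

*Proof:* See Appendix B. ∎

### B. Problem Formulation

For any codebook, we obtain the convex program
$$\textbf{(P)}\qquad\min_{\boldsymbol\lambda\ge0}\ \Psi(\mathbf J(\boldsymbol\lambda))\qquad\text{s.t.}\quad\sum_b\lambda_b=M.$$

**Corollary 1.** *In model (2), a solution $\boldsymbol\lambda^\star$ of (P) has error at most 18 times that of any feasible allocation. If it has $K^\star<M$ nonzero entries, then the repetition counts $\lceil(1-K^\star/M)\lambda_b^\star\rceil$ use at most $M$ pilots and achieve the factor $18M/(M-K^\star)$.*

*Proof:* For every feasible $\boldsymbol\lambda$,
$$P_{\rm e}(\mathbf J(\boldsymbol\lambda^\star))\le9\Psi(\mathbf J(\boldsymbol\lambda^\star))\le9\Psi(\mathbf J(\boldsymbol\lambda))\le18P_{\rm e}(\mathbf J(\boldsymbol\lambda)).$$
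Rounding up adds at most $K^\star$ pilots to a total of $M-K^\star$. By (3), Lemma 1 applies to the rounded allocation with $\kappa=M/(M-K^\star)$. ∎

**Remark 1:** Evaluating $\Psi$ requires solving $X$ monotone scalar equations, and its gradient follows by implicit differentiation. On the feasible set, $1\le D_{ik}\le1+rM$. Applying (4) to the least likely direction then gives $\pi_{\min}/(3+2rM)\le\Psi\le1$. In real arithmetic, the ellipsoid method therefore solves (P) within a factor $1+\varepsilon$ in time polynomial in the problem dimensions and $\ln((1+rM)/(\varepsilon\pi_{\min}))$. The guarantees are multiplied by $1+\varepsilon$.

## IV. Near-Optimality of DFT Beam Pairs

### A. Domination on Sparse Channels

We now compare DFT allocations with arbitrary trainings. Requiring a DFT allocation $\boldsymbol\Lambda$ to satisfy $\boldsymbol\Lambda\succeq\mathbf J$ can multiply the energy by $N_{\rm T}N_{\rm R}$. On sparse channels a constant suffices, even though an off-grid path leaks into every DFT beam.

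**Theorem 2.** *For every $q\ge2$ there is a constant $A_q\ge1$ with the following property. For all array sizes and every training $\mathbf J$, there is a DFT allocation $\boldsymbol\Lambda$ such that*
$$\operatorname{tr}\boldsymbol\Lambda\le A_q\operatorname{tr}\mathbf J,\qquad\|\mathbf h\|_{\mathbf J}\le\|\mathbf h\|_{\boldsymbol\Lambda}\quad\text{for every }q\text{-sparse }\mathbf h.$$

*Proof:* See Appendix C. ∎

The paths may be arbitrarily close and may nearly cancel. The proof starts from the rational form of the DFT coefficients of a sinusoid, which also underlies interpolating frequency estimators [12]. The value of $A_q$ that it produces is very large, so the results from here on are statements of order optimality.

### B. Realization by Equal-Power Pilots

Define
$$P_{\rm opt}=\inf\{P_{\rm e}(\mathbf J):\mathbf J\succeq0,\ \operatorname{tr}\mathbf J\le rM\}.$$
This benchmark allows arbitrary beamformers, power control and any number of pilots of total energy $rM$. Let $N_{\min}=\min(N_{\rm T},N_{\rm R})$.

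**Theorem 3.** *In model (2), let $\boldsymbol\lambda^\star$ solve (P) for the DFT codebook, and put $A=18A_2$. Then $P_{\rm e}(\mathbf J(\boldsymbol\lambda^\star))\le AP_{\rm opt}$. Each of the following designs uses at most $M$ equal-power pilots.*

*(a) For every $M$, the counts $\lfloor\lambda_b^\star\rfloor$ give error at most $(1+2r)AP_{\rm opt}$.*

*(b) If $\boldsymbol\lambda^\star$ has at most $M/2$ nonzero entries, the counts $\lceil\lambda_b^\star/2\rceil$ give error at most $2AP_{\rm opt}$ at every SNR.*

*(c) There is an absolute constant $C_0$ such that, if $M\ge C_0N_{\min}\ln(N_{\min}X)$, a randomized construction gives error at most $4AP_{\rm opt}$ at every SNR. It uses DFT beams at the smaller array and randomly signed sums of DFT beams at the larger one. It succeeds with probability at least $1/2$, and success can be certified in polynomial time.*

*Proof:* See Appendix D. ∎

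For a single-antenna terminal, part (c) needs only $O(\ln X)$ pilots. Its beams resemble the pseudo-random multi-finger beams of [13], with finger powers chosen by (P).

Some dependence on $r$ is unavoidable in part (a). If the grid is the DFT grid and $X\ge M+2$, then $M$ DFT pilots leave two directions unobserved. Their error has a floor, while $P_{\rm opt}\to0$ as $r\to\infty$.

## V. Extension to Off-Grid Multipath Channels

A *cell* is the product of an AoD arc of length at most $2\pi/N_{\rm T}$ and an AoA arc of length at most $2\pi/N_{\rm R}$. Each label $i$ now specifies $L$ cells. Let $\mathcal H_i$ be the set of channels with one path in each of these cells and arbitrary complex gains.

The pair $(x,\mathbf h)$ may have any joint distribution with $\mathbf h\in\mathcal H_x$. For example, the angles may be continuous, and $x$ may list the nearest points to the $L$ paths on a grid at least as fine as the DFT grid. As before, $P_{\rm e}(\mathbf J)$ is the minimum probability of misidentifying $x$ from (1).

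Define
$$U(\mathbf J)=\inf_{p_1,\dots,p_X}\mathbb E\Big[1-p_x(\mathbf h)+\sum_{k\ne x}\ \sup_{\mathbf h'\in\mathcal H_k}p_k(\mathbf h')\exp\Big(-\frac{\|\mathbf h-\mathbf h'\|_{\mathbf J}^2}{p_k(\mathbf h')}\Big)\Big].\tag{6}$$
The $p_k$ are Borel functions with values in $[0,1]$, and a term with $p_k(\mathbf h')=0$ is zero. They express which channel realizations the receiver tries to decode.

**Theorem 4.** *In this model, the following hold with constants depending only on $L$.*

*(a) $U$ is convex. Every training satisfies $U(\mathbf J)\le9P_{\rm e}(\mathbf J)$, and every DFT allocation satisfies $P_{\rm e}(16\boldsymbol\Lambda)\le C_LU(\boldsymbol\Lambda)$.*

*(b) For every training $\mathbf J$ there is a DFT allocation $\boldsymbol\Lambda$, depending only on $\mathbf J$ and $L$, such that*
$$\operatorname{tr}\boldsymbol\Lambda\le C_L\operatorname{tr}\mathbf J,\qquad P_{\rm e}(\boldsymbol\Lambda)\le C_LP_{\rm e}(\mathbf J).$$

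*(c) Suppose that, given the label and the angles, the gain vector is zero-mean circular Gaussian. Then (b) holds with $\operatorname{tr}\boldsymbol\Lambda\le\operatorname{tr}\mathbf J$, and every DFT allocation satisfies*
$$U(\boldsymbol\Lambda)/9\le P_{\rm e}(\boldsymbol\Lambda)\le C_LU(\boldsymbol\Lambda).$$

*Proof:* See Appendix E. ∎

With Rayleigh gains, minimizing $U$ over DFT allocations thus solves the joint design problem for all $L$ paths within a factor $C_L$. Since (6) is an infimum over functions, we claim no running time for it.

## VI. Comparison with Union-Bound Allocation

Take $X=n+2$ orthonormal signatures, with $n\ge2$, and use them as the codebook. Let $\pi_1=\pi_2=(1-1/n)/2$, and give each remaining direction the probability $n^{-2}$. Write $E=rM$ and $\rho_i=\lambda_i/M$. Then $D_{ik}=d_i:=1+\rho_iE$.

Consider the error bound of [1, Lemma 1] and the Bhattacharyya union bound. As $M\to\infty$, their leading terms are proportional to
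$$\sum_i\frac{\pi_i(1-\rho_i)}{\rho_i^2}\qquad\text{and}\qquad\sum_{i\ne k}v_iv_k,\quad v_i=\sqrt{\pi_i/\rho_i},$$
respectively. Both diverge at the boundary of the simplex, so their minimizers are interior. The Lagrange conditions read $\rho_i^3=\gamma\pi_i\chi_i$, where $\chi_i=1-\rho_i/2$ in the first case and $\chi_i=(1-v_i/\sum_kv_k)^2$ in the second.

In both cases $\chi_i\le1$, and $\chi_i\ge1/4$ for all but at most one $i$. The constraint $\sum_i\rho_i=1$ then gives $\gamma\le4n^2/(n-1)^3$, so $\rho_1,\rho_2=O(n^{-1/3})$. Equation (4) implies $t_1\ge1/(2\max(d_1,d_2))$. By Theorem 1, both allocations have error $\Omega(n^{1/3}/E)$ for large $E$, even with the best estimator.

Now take $\rho_1=\rho_2=1/4$ and $\rho_i=1/(2n)$ otherwise. Then $\sum_k\pi_k/d_k\le6/E$. For $E\ge2n$, equation (4) gives
$$t_id_i\,e^{t_id_i}\le12\rho_i/\pi_i\le6n.$$
Hence $t_id_i\le\ln(6n)$ and $\Psi\le6\ln(6n)/E$. The solution of (P) therefore has error at most $54\ln(6n)/E$. The two large-budget union-bound allocations are worse by a factor $\Omega(X^{1/3}/\ln X)$.

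## VII. Conclusions

For one on-grid Rayleigh path, the one-step tracking error is a convex function of the training up to a factor of 18. For uniform linear arrays and a fixed number of Rayleigh paths, on or off the grid, allocating energy over DFT beam pairs is optimal among open-loop trainings up to a constant. Three questions remain open: the best constants, equal-power designs for two large arrays with high SNR and few pilots, and optimal design across several training periods.

## Appendix A: Proof of Theorem 1

Put $\mathbf s_i=\mathbf J^{1/2}\mathbf g_i$, $E_i=\|\mathbf s_i\|^2$ and $\boldsymbol\Sigma_i=\mathbf I+\mathbf s_i\mathbf s_i^{\rm H}$. Given $x=i$, the observation has law $P_i=\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_i)$. By (3),
$$D_{ik}=1+\mathbf s_i^{\rm H}\boldsymbol\Sigma_k^{-1}\mathbf s_i.$$
By appending a noise coordinate if necessary, we may assume that the dimension is at least two.

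*Lower bound.* We first show that every measurable set $S$ satisfies
$$P_k(S)\ge\frac{P_i(S)^{D_{ik}}}{D_{ki}}.\tag{7}$$
The matrix $\boldsymbol\Sigma_i-\boldsymbol\Sigma_k$ has at most one positive and at most one negative eigenvalue. After an invertible linear change of coordinates, we therefore have
$$P_k=\mathcal{CN}(\mathbf 0,\mathbf I),\qquad P_i=\mathcal{CN}(\mathbf 0,\operatorname{diag}(a,1/b,1,\dots,1)),\qquad a,b\ge1.$$
Since $\boldsymbol\Sigma_i\preceq\boldsymbol\Sigma_k+\mathbf s_i\mathbf s_i^{\rm H}\preceq D_{ik}\boldsymbol\Sigma_k$, we have $a\le D_{ik}$. Symmetrically, $b\le D_{ki}$.

Let $Q=\mathcal{CN}(\mathbf 0,\operatorname{diag}(1,1/b,1,\dots,1))$. Its density is at most $b$ times that of $P_k$. The likelihood ratio of $P_i$ to $Q$ is a nondecreasing function of $|y_1|^2$. By the Neyman–Pearson lemma, among sets with $P_i(S)=p$, the value $Q(S)$ is smallest for $\{|y_1|^2\ge a\ln(1/p)\}$, where it equals $p^a$. Thus $P_k(S)\ge p^a/b$, which proves (7).

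Let $S_i$ be the optimal decision regions and let $p_i=P_i(S_i)$. Counting errors first by the true label and then by the decision gives
$$P_{\rm e}=\sum_i\pi_i(1-p_i)=\sum_i\sum_{k\ne i}\pi_kP_k(S_i).$$
Adding the two expressions and using (7),
$$2P_{\rm e}\ge\sum_i\Big[\pi_i(1-p_i)+\sum_{k\ne i}\pi_k\frac{p_i^{D_{ik}}}{D_{ki}}\Big].$$
If $p_i\le e^{-t_i}$, the first term in the bracket is at least $\pi_i(1-e^{-t_i})\ge\pi_it_i/(1+t_i)$. Otherwise, the second term is at least $\pi_it_i$ by (4). Hence $2P_{\rm e}\ge\Psi$.

*Upper bound.* It suffices to analyze one randomized estimator. Draw independent $\xi_i\sim\mathcal{CN}(0,1/(1+E_i))$ and compute
$$\beta_i=\mathbf s_i^{\rm H}\boldsymbol\Sigma_i^{-1}\mathbf y+\xi_i,\qquad F_i=\mathbf y^{\rm H}\boldsymbol\Sigma_i^{-1}\mathbf y.$$
Under $P_i$, we have $\beta_i\sim\mathcal{CN}(0,1)$. Say that $i$ *passes* if $t_i\le1/8$ and $|\beta_i|^2\ge4t_i$. Output the passing label with the smallest $F_i$, or an arbitrary label if none passes.

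If the true label is $k$, an error requires either that $k$ does not pass or that some $i\ne k$ passes with $F_i\le F_k$. For a given $i$, the latter event has probability at most
$$\mathbb E_k\big[e^{(F_k-F_i)/2}\,\mathbf 1\{|\beta_i|^2\ge4t_i\}\big].\tag{8}$$

Multiplying the density of $P_k$ by $e^{(F_k-F_i)/2}$ gives $Z$ times the density of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=2(\boldsymbol\Sigma_i^{-1}+\boldsymbol\Sigma_k^{-1})^{-1}$ and $Z=\det\boldsymbol\Sigma/\det\boldsymbol\Sigma_k$. Let $\boldsymbol\Gamma$ be the $2\times2$ Gram matrix of $\mathbf s_i$ and $\mathbf s_k$. Then
$$Z=\frac{\det\boldsymbol\Sigma_i}{\det\big((\boldsymbol\Sigma_i+\boldsymbol\Sigma_k)/2\big)}=\frac{1+E_i}{\det(\mathbf I+\boldsymbol\Gamma/2)}\le\frac{4(1+E_i)}{\det(\mathbf I+\boldsymbol\Gamma)}=\frac4{D_{ki}}.$$

When $\mathbf y\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, the variable $\beta_i$ is circular Gaussian. Since $\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma\boldsymbol\Sigma_i^{-1}=2\boldsymbol\Sigma_i^{-1}-2(\boldsymbol\Sigma_i+\boldsymbol\Sigma_k)^{-1}$, its variance is
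$$\frac{1+2E_i}{1+E_i}-2\mathbf s_i^{\rm H}(\boldsymbol\Sigma_i+\boldsymbol\Sigma_k)^{-1}\mathbf s_i\le\frac2{1+\mathbf s_i^{\rm H}(\mathbf I+\boldsymbol\Sigma_k)^{-1}\mathbf s_i}\le\frac4{D_{ik}}.$$
The first inequality bounds the leading fraction by 2 and uses the Sherman–Morrison formula. The second uses $\mathbf I+\boldsymbol\Sigma_k\preceq2\boldsymbol\Sigma_k$.

It follows that (8) is at most $4e^{-t_iD_{ik}}/D_{ki}$. By (4), a label with $t_i\le1/8$ contributes at most $4\pi_it_i$ to the error through false alarms. It contributes at most another $4\pi_it_i$ by failing to pass when it is true. Any other label contributes $\pi_i$. Therefore
$$P_{\rm e}\le\sum_i\pi_i\min(1,8t_i)\le9\Psi.\qquad∎$$

## Appendix B: Proof of Lemma 1

By (3), $D_{ik}$ is a minimum of affine functions of $\mathbf J$, so it is concave. By (4), a number $c>0$ satisfies $c\le1/t_i(\mathbf J)$ if and only if
$$\sum_{k\ne i}\pi_k\frac{\big(c\,e^{-D_{ik}/(2c)}\big)^2}{D_{ki}}\le\pi_ic.\tag{9}$$
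The function $(c,D)\mapsto ce^{-D/(2c)}$ is the perspective of an exponential. It is therefore jointly convex, and it decreases in $D$. For $u\ge0$ and $v>0$, the function $u^2/v$ is jointly convex, increasing in $u$ and decreasing in $v$.

The left side of (9) is thus jointly convex in $(c,\mathbf J)$. So (9) defines a convex set, and $1/t_i$ is concave. Consequently $\Psi=\sum_i\pi_i/(1+1/t_i)$ is convex.

For the last claim, use primes for quantities evaluated at $\mathbf J'$. Then
$$\sum_{k\ne i}\pi_k\frac{e^{-\kappa t_iD'_{ik}}}{D'_{ki}}\le\kappa\sum_{k\ne i}\pi_k\frac{e^{-t_iD_{ik}}}{D_{ki}}=\pi_i\kappa t_i.$$
Hence $t_i'\le\kappa t_i$, which gives $\Psi(\mathbf J')\le\kappa\Psi(\mathbf J)$. ∎

## Appendix C: Proof of Theorem 2

First consider one array of size $N$. For $\omega\in\Omega_N$, write $\hat h(\omega)=\mathbf a(\omega)^{\rm H}\mathbf h$ and $B_\omega=\{\omega e^{2\pi\zeta/N}:\zeta\in\mathbb C,\ |\zeta|\le2\}$. Summing a geometric series gives
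$$\mathbf a(\omega)^{\rm H}\mathbf a(z)=\frac{\omega(1-z^N)}{N(\omega-z)},\qquad z\ne\omega.\tag{10}$$

**Lemma 2.** *Let $q\ge2$, and let $z_1,\dots,z_q\notin\Omega_N$ be distinct points of the unit circle. There are a set $I\subset\Omega_N$ with $|I|\le q$ and vectors $\mathbf r_\nu$, $\nu\in I$, such that*
$$\mathbf h=\sum_{\nu\in I}\hat h(\nu)\,\mathbf r_\nu\qquad\text{for all }\mathbf h\in\operatorname{span}\{\mathbf a(z_\ell)\}.$$
*Each $\mathbf r_\nu$ is a sum, over at most $q$ nodes $\omega$, of integrals $\int\mathbf a(z)\,d\mu_{\nu,\omega}(z)$. Here $\mu_{\nu,\omega}$ is a complex measure on $B_\omega$ of total variation at most $C_q/(1+N|\omega-\nu|)$.*

*Proof:* If $N<q$, take $I=\Omega_N$ and $\mathbf r_\nu=\mathbf a(\nu)$. Assume now that $N\ge q$.

To $\mathbf h=\sum_\ell\alpha_\ell\mathbf a(z_\ell)$ associate
$$R(z)=\sum_\ell\frac{\alpha_\ell(1-z_\ell^N)}{N(z-z_\ell)}.$$
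These are exactly the functions $P(z)/\prod_\ell(z-z_\ell)$ with $\deg P<q$. By (10), $\hat h(\omega)=\omega R(\omega)$. The vector function $NR(z)\mathbf a(z)/(1-z^N)$ has residue $\alpha_\ell\mathbf a(z_\ell)$ at $z_\ell$ and residue $-\hat h(\omega)\mathbf a(\omega)$ at $\omega\in\Omega_N$.

Cover the unit circle by the annular sectors
$$T_\omega=\{\omega e^{2\pi(u+jv)/N}:|u|\le1,\ \sigma-1\le v\le\sigma\}\subset B_\omega.$$
Choose $\sigma\in[1/4,3/4]$ so that every $z_\ell$ is at distance at least $1/(8q)$, in the coordinate $v$, from all radial sides. This is possible because the excluded values of $\sigma$ have measure at most $1/4$.

Each sector contains exactly one node, and its boundary has length $O(1/N)$. On all these boundaries,
$$|1-z^N|\ge\tfrac12,\qquad N|z-z_\ell|\ge1/C_q.\tag{11}$$
The first bound holds because $|z^N|=e^{\pm2\pi}$ on the circular sides and $\operatorname{Re}z^N\le0$ on the radial sides.

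Let $I_0$ be the set of nodes whose sectors contain some $z_\ell$. Assign each node of $I_0$ to one point in its sector. Then assign to each remaining point the nearest unused node. This produces distinct nodes $\nu_1,\dots,\nu_q$ with $N|\nu_\ell-z_\ell|\le C_q$. Let $I\supset I_0$ be the set of these nodes, and define
$$R_m(z)=\frac1{\nu_m}\cdot\frac{\nu_m-z_m}{z-z_m}\prod_{\ell\ne m}\Big(\frac{z-\nu_\ell}{z-z_\ell}\cdot\frac{\nu_m-z_\ell}{\nu_m-\nu_\ell}\Big).$$
Then $\nu_\ell R_m(\nu_\ell)=\mathbf 1\{\ell=m\}$. Let $\mathbf r_{\nu_m}$ be the vector associated with $R_m$. Lagrange interpolation of the numerator $P$ gives the claimed expansion of $\mathbf h$.

By the residue theorem,
$$\mathbf r_{\nu_m}=\mathbf 1\{\nu_m\in I_0\}\,\mathbf a(\nu_m)+\sum_{\omega\in I_0}\frac1{2\pi j}\oint_{\partial T_\omega}\frac{NR_m(z)}{1-z^N}\,\mathbf a(z)\,dz.\tag{12}$$
On $\partial T_\omega$, each fraction in the product defining $R_m$ is bounded by $C_q$. This follows from (11), $N|\nu_\ell-z_\ell|\le C_q$ and $N|\nu_m-\nu_\ell|\ge4$. Also, $N|z-z_m|$ is at least both $1/C_q$ and $N|\omega-\nu_m|-C_q$. Thus
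$$|R_m(z)|\le\frac{C_q}{1+N|\omega-\nu_m|}\qquad\text{on }\partial T_\omega.$$
Together with (11) and the length of the contours, this gives the required bounds on the measures in (12). ∎

Return to two arrays, and define
$$\mathcal E(\omega,\omega')=\sup_{z\in B_\omega,\ z'\in B_{\omega'}}\|\mathbf a(z)\otimes\mathbf a(z')\|_{\mathbf J}^2.$$
Let $\mathbf W=\operatorname{diag}(2\pi n/N)_{n=0}^{N-1}$, of the size appropriate to each array. Then
$$\mathbf a(\omega e^{2\pi\zeta/N})=\sum_{p\ge0}\frac{\zeta^p}{p!}\,\mathbf W^p\mathbf a(\omega).$$
Minkowski's inequality and the orthonormality of the DFT basis give
$$\Big(\sum_{\omega,\omega'}\mathcal E(\omega,\omega')\Big)^{1/2}\le\sum_{p,p'\ge0}\frac{2^{p+p'}}{p!\,p'!}\big\|\mathbf J^{1/2}(\mathbf W^p\otimes\mathbf W^{p'})\big\|_{\rm F}\le e^{8\pi}\sqrt{\operatorname{tr}\mathbf J}.\tag{13}$$
Set
$$\Lambda_0(\nu,\nu')=\sum_{\omega,\omega'}\frac{\mathcal E(\omega,\omega')}{(1+N_{\rm T}|\omega-\nu|)^2(1+N_{\rm R}|\omega'-\nu'|)^2}.$$
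These numbers depend only on $\mathbf J$. Nodes that are $d$ steps apart satisfy $N|\omega-\nu|\ge4d$, so $\sum_\nu(1+N|\omega-\nu|)^{-2}\le2$. By (13), the $\Lambda_0(\nu,\nu')$ sum to at most $4e^{16\pi}\operatorname{tr}\mathbf J$.

Let $\mathbf h=\sum_{\ell=1}^q\alpha_\ell\,\mathbf a(z_\ell)\otimes\mathbf a(z'_\ell)$. By continuity, we may assume that both lists of points satisfy the hypotheses of Lemma 2. Applying that lemma in each factor yields
$$\mathbf h=\sum_{\nu\in I,\ \nu'\in I'}\hat h(\nu,\nu')\,\mathbf r_\nu\otimes\mathbf r'_{\nu'}.$$
Each $\mathbf r_\nu\otimes\mathbf r'_{\nu'}$ is a sum of at most $q^2$ double integrals. The bounds on their measures and the Cauchy–Schwarz inequality give $\|\mathbf r_\nu\otimes\mathbf r'_{\nu'}\|_{\mathbf J}^2\le C_q\Lambda_0(\nu,\nu')$. The expansion of $\mathbf h$ also has at most $q^2$ terms, so
$$\|\mathbf h\|_{\mathbf J}^2\le C_q\sum_{\nu,\nu'}\Lambda_0(\nu,\nu')\,|\hat h(\nu,\nu')|^2.$$
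Take $\boldsymbol\Lambda$ with diagonal entries $C_q\Lambda_0(\nu,\nu')$. ∎

## Appendix D: Proof of Theorem 3

Write $\boldsymbol\Lambda^\star=\mathbf J(\boldsymbol\lambda^\star)$. Given $\mathbf J$ with $\operatorname{tr}\mathbf J\le rM$, take $\boldsymbol\Lambda$ from Theorem 2 with $q=2$. Then $\boldsymbol\Lambda/A_2$ has energy at most $rM$, and (3) gives $D_{ik}(\mathbf J)\le A_2D_{ik}(\boldsymbol\Lambda/A_2)$. Adding energy cannot increase $\Psi$, so Lemma 1 and Theorem 1 imply
$$\Psi(\boldsymbol\Lambda^\star)\le A_2\Psi(\mathbf J)\le2A_2P_{\rm e}(\mathbf J).$$
It follows that $P_{\rm e}(\mathbf J')\le\kappa AP_{\rm opt}$ whenever $\kappa\ge1$ and
$$D_{ik}(\boldsymbol\Lambda^\star)\le\kappa D_{ik}(\mathbf J')\qquad\text{for all }i\ne k.\tag{14}$$
The choice $\mathbf J'=\boldsymbol\Lambda^\star$ proves the first claim. We now verify (14) for each design.

(a) Since the DFT pairs are orthonormal, $\boldsymbol\Lambda^\star\preceq\mathbf J'+r\mathbf I$. Also, $\|\mathbf g_i-\beta\mathbf g_k\|^2\le2(1+|\beta|^2)$. Thus (14) holds with $\kappa=1+2r$.

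(b) At most $M$ pilots are used and $\mathbf J'\succeq\boldsymbol\Lambda^\star/2$. Thus (14) holds with $\kappa=2$.

(c) By symmetry, assume $N_{\rm R}=N_{\min}$. For each receive node $\omega'$, let $\mu_{\omega'}=\sum_\omega\lambda^\star_{\omega,\omega'}$. If $\mu_{\omega'}>0$, use $\lceil\mu_{\omega'}/2\rceil+m_0$ pilots with
$$\mathbf w=\mathbf a(\omega'),\qquad\mathbf f^*=\sum_\omega\epsilon_\omega\sqrt{\lambda^\star_{\omega,\omega'}/\mu_{\omega'}}\ \mathbf a(\omega).$$
The signs $\epsilon_\omega$ are uniform, independent and drawn afresh for each pilot. These beams have unit norm.

We use the following consequence of [14, Theorem 5.39]. If $\mathbf S$ has $m$ rows of independent uniform signs and $V$ is a fixed real subspace of dimension at most four, then $\|\mathbf S\mathbf v\|^2\ge m\|\mathbf v\|^2/2$ for all $\mathbf v\in V$, except with probability $Ce^{-cm}$. The constants $c,C>0$ are absolute.

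Fix $i$, $k$ and $\omega'$. As $\mathbf h$ ranges over the span of $\mathbf g_i$ and $\mathbf g_k$, the real and imaginary parts of $\big(\sqrt{\lambda^\star_{\omega,\omega'}}\,\hat h(\omega,\omega')\big)_\omega$ lie in such a subspace. For a suitable $m_0=O(\ln(N_{\rm R}X))$, these at most $N_{\rm R}X^2$ events hold together with probability at least $1/2$.

Summing over $\omega'$ then gives $\|\mathbf h\|_{\mathbf J'}^2\ge\|\mathbf h\|_{\boldsymbol\Lambda^\star}^2/4$ on each span. This yields (14) with $\kappa=4$, which can be checked from (3). The number of pilots is at most $M/2+N_{\rm R}(m_0+1)\le M$ if $C_0$ is large enough. ∎

## Appendix E: Proof of Theorem 4

We first bound the noise that an estimator can absorb by moving paths within their cells.

**Lemma 3.** *Fix $q$ cells and a DFT allocation $\boldsymbol\Lambda$. Let $\Xi$ be the supremum of $|\mathbf n^{\rm H}\boldsymbol\Lambda^{1/2}\mathbf h|$ over channels with one path in each cell and $\|\mathbf h\|_{\boldsymbol\Lambda}\le1$. Then $\Pr(\Xi\ge s)\le C_qe^{-s^2/2}$ for all $s\ge0$.*

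*Proof:* Consider one array, and let $c_\ell$ be the midpoints of the arcs, so that $|z_\ell-c_\ell|\le\pi/N$. Let $\mathcal N$ be the set of nodes at distance less than $2\pi/N$ from some $c_\ell$. It has at most $4q$ elements.

Let $V$ be the space of functions on $\Omega_N$ that are arbitrary on $\mathcal N$ and have the form $\omega P(\omega)/\prod_\ell(\omega-c_\ell)$, with $\deg P<q$, outside $\mathcal N$. This space depends only on the cells, and its dimension is at most $5q$.

Set $\varphi=1$ on $\mathcal N$ and
$$\varphi(\omega)=\prod_\ell\Big(1-\frac{z_\ell-c_\ell}{\omega-c_\ell}\Big)^{-1},\qquad\omega\notin\mathcal N.$$
By (10), the DFT of each $\mathbf a(z_\ell)$ is $\varphi$ times an element of $V$. Moreover, $|\varphi|\ge(2/3)^q$.

Put $\zeta_\ell=N(z_\ell-c_\ell)/(2\pi)$, so that $|\zeta_\ell|\le1/2$. Expanding the geometric series gives $\varphi=\sum_{\mathbf p}\boldsymbol\zeta^{\mathbf p}d_{\mathbf p}$, where $\mathbf p$ ranges over multi-indices. The functions $d_{\mathbf p}$ depend only on the cells and satisfy $|d_{\mathbf p}|\le1$.

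For two arrays, we obtain $\hat h=(\varphi\otimes\varphi')\,v$ with $v\in V\otimes V'$. Since $\boldsymbol\Lambda$ is diagonal, $\|v\|_{\boldsymbol\Lambda}\le(3/2)^{2q}\|\mathbf h\|_{\boldsymbol\Lambda}$, and $\boldsymbol\Lambda$ commutes with pointwise multiplication. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\boldsymbol\Lambda^{1/2}(V\otimes V')$, which has rank at most $25q^2$. Then
$$\Xi\le(3/2)^{2q}\sum_{\mathbf p,\mathbf p'}2^{-|\mathbf p|-|\mathbf p'|}\,\big\|\boldsymbol\Pi\big((d_{\mathbf p}\otimes d'_{\mathbf p'})^*\,\hat n\big)\big\|.$$
Each norm has mean at most $5q$, so $\mathbb E\Xi\le5q\cdot9^q$.

Finally, $\Xi$ is a 1-Lipschitz function of $\mathbf n$. Gaussian concentration [15] gives $\Pr(\Xi\ge\mathbb E\Xi+u)\le e^{-u^2}$ for $u\ge0$. Hence $\Pr(\Xi\ge s)\le e^{(\mathbb E\Xi)^2-s^2/2}$. ∎

*Convexity in (a).* The function $pe^{-u/p}$ is jointly convex for $p,u\ge0$, and $\|\mathbf h-\mathbf h'\|_{\mathbf J}^2$ is linear in $\mathbf J$. Suprema, sums, expectations and partial minimization preserve convexity. The suprema in (6) are lower semicontinuous in $\mathbf h$ and hence measurable.

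*Converse in (a).* Let $S_k$ be the optimal decision regions under $\mathbf J$, and let $P_{\mathbf h}$ be the law of $\mathbf y$ given $\mathbf h$. Choose
$$p_k(\mathbf h')=\mathbf 1\{P_{\mathbf h'}(S_k)\ge\Phi(1)\}.$$
By Markov's inequality, $\mathbb E[1-p_x(\mathbf h)]\le P_{\rm e}/(1-\Phi(1))\le7P_{\rm e}$.

If $p_k(\mathbf h')=1$ and $d=\|\mathbf h-\mathbf h'\|_{\mathbf J}$, the Neyman–Pearson lemma gives
$$P_{\mathbf h}(S_k)\ge\Phi(1-\sqrt2d)\ge\tfrac12e^{-d^2}.$$
The last step uses $\Pr(|G+v|\le1)\ge e^{-v^2/2}\Pr(|G|\le1)$ for a standard normal $G$. Since the $S_k$ are disjoint, the sum over $k\ne x$ in (6) has expectation at most $2P_{\rm e}$. Thus $U\le9P_{\rm e}$.

*Achievability in (a).* Given any $p_1,\dots,p_X$, let $\mathcal G_k=\{\mathbf h'\in\mathcal H_k:p_k(\mathbf h')\ge1/2\}$. Under the training $16\boldsymbol\Lambda$, output a label $k$ minimizing the distance from $\mathbf y$ to $4\boldsymbol\Lambda^{1/2}\mathcal G_k$. We have $\Pr(\mathbf h\notin\mathcal G_x)\le2\mathbb E[1-p_x(\mathbf h)]$.

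Condition on $(x,\mathbf h)$ with $\mathbf h\in\mathcal G_x$. If the output is $k\ne x$, then
$$\inf_{\mathbf h'\in\mathcal G_k}\|\mathbf n-4\boldsymbol\Lambda^{1/2}(\mathbf h'-\mathbf h)\|\le\|\mathbf n\|.$$
Let $d=\inf_{\mathbf h'\in\mathcal G_k}\|\mathbf h-\mathbf h'\|_{\boldsymbol\Lambda}$, and form $\Xi$ from the $2L$ cells of $x$ and $k$. Expanding the square shows that $\Xi\ge2d$. By Lemma 3, this has probability at most
$$C_Le^{-2d^2}\le2C_L\sup_{\mathbf h'\in\mathcal G_k}p_k(\mathbf h')\exp\Big(-\frac{\|\mathbf h-\mathbf h'\|_{\boldsymbol\Lambda}^2}{p_k(\mathbf h')}\Big).$$
Summing over $k$, averaging, and taking the infimum over the $p_k$ gives $P_{\rm e}(16\boldsymbol\Lambda)\le C_LU(\boldsymbol\Lambda)$.

*Part (b).* Take $\boldsymbol\Lambda_1$ from Theorem 2 with $q=2L$. Every difference in (6) is $2L$-sparse, so $U(\boldsymbol\Lambda_1)\le U(\mathbf J)$. By (a), $\boldsymbol\Lambda=16\boldsymbol\Lambda_1$ has the required properties.

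*Part (c).* For $\kappa\ge1$, replacing $\mathbf J$ by $\kappa\mathbf J$ is equivalent to multiplying the gain vector $\boldsymbol\alpha$ by $\sqrt\kappa$. A zero-mean circular Gaussian vector of rank at most $L$ has, on its range, a density at most $\kappa^L$ times that of $\sqrt\kappa\boldsymbol\alpha$. Using under $\mathbf J$ the estimator that is optimal for $\kappa\mathbf J$ therefore gives
$$P_{\rm e}(\mathbf J)\le\kappa^LP_{\rm e}(\kappa\mathbf J).$$
This removes the energy factors in (a) and (b) at the cost of enlarging $C_L$. ∎
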